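# On the Number of Subdifferentials of a Submodular Function Crossed by a Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subdifferentials of a submodular function on the lattice $\mathcal D$ of ideals of an $n$-element poset divide $R^n$ into $|\mathcal D|$ polyhedra. We ask how many of their interiors a line can meet. For posets of width at most a fixed $w$, where $|\mathcal D|$ can be of order $n^w$, we show that the maximum is of order $n^{w/2+1}$, except that it is of order $n$ for $w=1$ and $n^2$ for $w=3$. For every disjoint union of $w$ chains we determine the maximum up to a factor depending only on $w$, and show that it lies between $\sqrt{|\mathcal D|}$ and $(n+1)\sqrt{|\mathcal D|}$. For arbitrary posets we prove the latter upper bound when the direction of the line is superincreasing.

**Keywords:** Submodular functions, subdifferentials, distributive lattices, parametric minimization, monotone subsequences.

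## 1. Introduction

Let $f$ be a submodular function on the lattice $\mathcal D$ of ideals of a poset with $n$ elements. Fujishige [7], [8] associated with each $A\in\mathcal D$ a subdifferential $\partial f(A)$. These polyhedra cover the space and have disjoint interiors. The paper [8] describes their extreme points and rays and, for modular $f$, locates a given vector among them. We let the vector move along a straight line and ask how many of the polyhedra it can pass through.

Some answers are known from parametric optimization (see the survey [13]). If the direction of the line is nonnegative, the sets encountered are nested, so there are at most $n+1$ of them (Topkis [15]). For other directions there can be exponentially many, even for cut functions (Carstensen [2]). A plane can meet the interiors of all $2^n$ subdifferentials on a Boolean lattice [1], [11]. Eppstein [6] studied the modular case for several classes of posets, including those of bounded width. For submodular $f$ and an arbitrary direction we know of no earlier general upper bound of smaller order than $|\mathcal D|$.

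We determine the order of the maximum for posets of width at most $w$, for every fixed $w$ (Theorem 4.5). Although $|\mathcal D|$ can be of order $n^w$, the answer is $n^{w/2+1}$, with exceptions at $w=1$ and $w=3$:

| $w$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| order | $n$ | $n^2$ | $n^2$ | $n^3$ | $n^{7/2}$ | $n^4$ | $n^{9/2}$ |

This follows from bounds for $w$ chains of arbitrary lengths which, for their disjoint union, agree up to a factor depending only on $w$. For the Boolean lattice we obtain the maximum within a factor $O(\sqrt n)$. Finally, for superincreasing directions, we prove the bound $(n+1)\sqrt{|\mathcal D|}$ for every poset.

## 2. Definitions and Preliminaries

Let $\mathcal P=(E,\preceq)$ be a poset with $|E|=n$, and let $\mathcal D$ be the family of its ideals (downward closed subsets). A function $f:\mathcal D\to R$ is submodular if
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\in\mathcal D).$$
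For $x\in R^E$ write $x(X)=\sum_{e\in X}x(e)$. The subdifferential $\partial f(A)$ consists of the vectors $x$ for which $A$ minimizes $f-x$. Its interior consists of those for which $A$ is the only minimizer.

A line $\{x_0+tc\mid t\in R\}$ *crosses* $\partial f(A)$ if it meets its interior. We then also call $A$ crossed, and denote the family of crossed sets by $\mathcal F$. Let $N(\mathcal P)$ be the maximum of $|\mathcal F|$ over all submodular $f$ and all $x_0,c\in R^E$. Replacing $f$ by $f-x_0$, we may take $x_0=0$.

The number $N(\mathcal P)$ is also the maximum number of linear pieces of $t\mapsto\min_X\{f(X)-tc(X)\}$. Each crossed set gives its own piece. Conversely, choose a value of $t$ inside each piece. All minimizers at that value have the slope of the piece, and a small generic change of $x_0$ makes one of them unique.

The following form of the monotonicity argument of [15] is our only use of the submodularity of $f$ in the upper bounds.

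**Lemma 2.1:** If $A,B\in\mathcal F$ are incomparable under inclusion, then
$$c(A-B)\,c(B-A)<0. \tag{2.1}$$

(Proof) Let $A$ and $B$ be the unique minimizers of $f-sc$ and $f-tc$, respectively, with $s<t$. Then
$$s\,c(B-A)<f(A\cup B)-f(A)\le f(B)-f(A\cap B)<t\,c(B-A).$$
Hence $c(B-A)>0$. Exchanging the two sets gives $t\,c(A-B)<s\,c(A-B)$, so $c(A-B)<0$. Q.E.D.

The width of $\mathcal P$ is the largest size of an antichain. If it is at most $w$, then by Dilworth's theorem [5] $E$ can be partitioned into chains $C_1,\dots,C_w$, some possibly empty. For such a partition put $m_k=|C_k|+1$, numbered so that $m_1\ge\dots\ge m_w$, and put $m_k=1$ for $k>w$. Define
$$V=m_1m_2\cdots m_w,\qquad \Phi=\min\left\{\sqrt{m_1m_2V},\ V/m_3\right\}. \tag{2.2}$$

Write $[m]=\{0,\dots,m-1\}$. An ideal $X$ is determined by its coordinates $X_k=|X\cap C_k|\in[m_k]$. If $\varphi_k(z)$ denotes the sum of $c$ over the lowest $z$ elements of $C_k$, then
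$$c(X-Y)=\sum_{k:\,X_k>Y_k}\bigl(\varphi_k(X_k)-\varphi_k(Y_k)\bigr)\qquad(X,Y\in\mathcal D). \tag{2.3}$$

Suppose that $\mathcal P$ is the disjoint union of the chains, that is, elements of different chains are incomparable. Then $\mathcal D$ is the whole box $[m_1]\times\dots\times[m_w]$, and we write $N(m_1,\dots,m_w)$ for $N(\mathcal P)$, allowing the arguments in any order. On a box, the functions $X\mapsto c(X)$ are exactly the separable functions (sums of functions of one coordinate) that vanish at the origin. A function on a box is submodular if and only if its mixed second difference along unit steps in any two distinct coordinates is nonpositive [15]. We write $|z|$ for the sum of the coordinates of a point $z$ of a box.

## 3. Upper Bounds on the Number of Crossed Subdifferentials

In this section $\mathcal P$ is any nonempty poset partitioned into chains $C_1,\dots,C_w$, and $f$ and $c$ are arbitrary.

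We begin with one chain. Given $\varphi:[m]\to R$, call a subset of $[m]$ *rising* if $\varphi$ is nondecreasing on it, and *falling* if $\varphi$ is strictly decreasing on it. The next lemma is a weighted form of the Erdős–Szekeres theorem. It is the case of permutation graphs in the entropy splitting theorem of Csiszár, Körner, Lovász, Marton and Simonyi [3], and we include a proof.

**Lemma 3.1:** For every positive probability vector $\mu$ on $[m]$ there are a random falling set $I$ and a random rising set $J$ such that $a(z)=\Pr(z\in I)$ and $b(z)=\Pr(z\in J)$ satisfy
$$a(z)b(z)=\mu(z)\qquad(z\in[m]). \tag{3.1}$$
Moreover, $a$ has sum at most 1 on every rising set, and $b$ has sum at most 1 on every falling set.

(Proof) Maximize $\sum_z\mu(z)\log a(z)$ over the nonnegative vectors $a$ with $a(S)\le1$ for all rising $S$. This polytope contains a positive vector, so the maximizer is positive. The optimality conditions give multipliers $\lambda_S\ge0$, vanishing unless $a(S)=1$, such that
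$$\mu(z)/a(z)=\sum_{S\ni z}\lambda_S\qquad(z\in[m]).$$
Multiplying by $a(z)$ and summing gives $\sum_S\lambda_S=1$. Let $J=S$ with probability $\lambda_S$. Then $b=\mu/a$.

It remains to realize $a$ by a random falling set. Let $h(z)$ be the largest $a$-weight of a rising set with last element $z$. The interval $[h(z)-a(z),h(z))$ lies in $[0,1)$. If $z<z'$ and $\varphi(z)\le\varphi(z')$, then $h(z')-a(z')\ge h(z)$, so the intervals of $z$ and $z'$ are disjoint. Choose $\theta$ uniformly in $[0,1)$ and let $I$ consist of those $z$ whose interval contains $\theta$. Then $I$ is falling and $\Pr(z\in I)=a(z)$.

Finally, a falling set $T$ meets a rising set in at most one point. Thus $b(T)$, the expectation of $|T\cap J|$, is at most 1. Q.E.D.

We combine the chains by independent choices, as in Körner's subadditivity argument for graph entropy [12].

**Theorem 3.2:** Let $\mathcal A\subseteq\mathcal F$ consist of pairwise incomparable sets. For any positive probability vectors $\mu_k$ on $[m_k]$,
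$$\sum_{A\in\mathcal A}\ \prod_{k=1}^w\sqrt{\mu_k(A_k)}\le1. \tag{3.2}$$
In particular, $|\mathcal A|\le\sqrt V$.

(Proof) Apply Lemma 3.1 to $\varphi_k$ and $\mu_k$, independently for each $k$, to obtain $I_k,J_k,a_k,b_k$. Put
$$\mathcal I=\{A\in\mathcal F\mid A_k\in I_k\text{ for all }k\},\qquad
\mathcal J=\{A\in\mathcal F\mid A_k\in J_k\text{ for all }k\}.$$
If $A,B\in\mathcal J$, then both $c(A-B)$ and $c(B-A)$ are nonnegative by (2.3). If $A,B\in\mathcal I$, both are nonpositive. By Lemma 2.1, each of $\mathcal I$ and $\mathcal J$ is therefore totally ordered by inclusion.

A set $A\in\mathcal F$ belongs to $\mathcal I$ and to $\mathcal J$ with the respective probabilities
$$p(A)=\prod_k a_k(A_k),\qquad q(A)=\prod_k b_k(A_k). \tag{3.3}$$
Each of the two families contains at most one member of $\mathcal A$. Hence $\sum_{\mathcal A}p(A)\le1$ and $\sum_{\mathcal A}q(A)\le1$. Now (3.2) follows from (3.1) and the Cauchy–Schwarz inequality. For the last assertion take each $\mu_k$ uniform. Q.E.D.

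**Theorem 3.3:** Put $\sigma=(\sum_k|C_k|^2)^{1/2}$. Then
$$N(\mathcal P)\le\min\{n+1,\ 1+\sigma\sqrt\pi\}\,\sqrt V \tag{3.4}$$
and
$$N(\mathcal P)\le w\,\Phi. \tag{3.5}$$

(Proof) The family $\mathcal F_r$ of crossed sets of cardinality $r$ consists of pairwise incomparable sets. Summing $|\mathcal F_r|\le\sqrt V$ over $r$ gives the first bound in (3.4).

For the second, take $\mu_k(z)$ proportional to $e^{\lambda z}$. Hoeffding's lemma [10] states that a random variable $Z$ of mean zero, confined to an interval of length $L$, satisfies $\mathbb E e^{\lambda Z}\le e^{\lambda^2L^2/8}$. Together with (3.2) it gives
$$|\mathcal F_r|^2\le e^{-\lambda r}\prod_k\sum_{z\in[m_k]}e^{\lambda z}
\le V\exp\bigl(-\lambda(r-n/2)+\lambda^2\sigma^2/8\bigr).$$
With $\lambda=4(r-n/2)/\sigma^2$ we get
$$|\mathcal F_r|\le\sqrt V\exp\bigl(-(r-n/2)^2/\sigma^2\bigr).$$
The sum of this unimodal function over the integers is at most its maximum plus its integral. This proves (3.4).

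Next we show that
$$|\mathcal F|\le w\sqrt{m_1m_2V}. \tag{3.6}$$
Use the notation of the preceding proof with uniform $\mu_k$, and put
$$\alpha(A)=\min_k a_k(A_k),\qquad \beta(A)=\min_k b_k(A_k).$$
List the members of $\mathcal J$ in increasing order. Each member $A$ has a coordinate $k$ whose value $A_k$ is taken in that coordinate by no earlier member. The pairs $(k,A_k)$ chosen in this way are distinct, so
$$\sum_{A\in\mathcal J}\alpha(A)\le\sum_k a_k(J_k)\le w.$$
Likewise $\sum_{A\in\mathcal I}\beta(A)\le w$. Taking expectations,
$$\sum_{A\in\mathcal F}q(A)\alpha(A)\le w,\qquad \sum_{A\in\mathcal F}p(A)\beta(A)\le w. \tag{3.7}$$

Let the minima defining $\alpha(A)$ and $\beta(A)$ be attained at $k$ and $l$. If $k=l$, their product is $1/m_k$. If $k\ne l$, it is at least $1/(m_km_l)$, since both factors in (3.1) are at most 1. In either case $\alpha(A)\beta(A)\ge1/(m_1m_2)$. Since $p(A)q(A)=1/V$, the Cauchy–Schwarz inequality applied to (3.7) yields (3.6).

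For $w\le2$ the two terms defining $\Phi$ are equal, and (3.5) follows. For $w\ge3$ it suffices to prove
$$|\mathcal F|\le3V/m_3. \tag{3.8}$$
Call $A\in\mathcal F$ *$k$-maximal* if there is no $B\in\mathcal F$ with $A\subsetneq B$ and $B-A\subseteq C_k$. Ideals that agree outside $C_k$ are nested, so there are at most $V/m_k$ such sets.

Suppose that $A\in\mathcal F$ is not $k$-maximal for any of $k=1,2,3$, with witnesses $B^1,B^2,B^3$. These are pairwise incomparable, and $B^k-B^l=B^k-A$ for $k\ne l$. By Lemma 2.1 the three numbers $c(B^k-A)$ have pairwise opposite signs, which is impossible. Thus $|\mathcal F|\le V/m_1+V/m_2+V/m_3$, and (3.8) follows. Q.E.D.

**Remark 3.1:** For a Boolean lattice, Theorem 3.2 amounts to separating the elements by the sign of $c(e)$. For long chains these signs alone cannot reduce the exponent, because a coordinatewise monotone curve can cross a number of subdifferentials of order $n^w$.

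To see this, let $\xi(t)$, $0\le t\le1$, be a smooth curve crossing all $(m+1)^w$ subdifferentials of the zero function for $w$ disjoint chains of $m$ elements. Replace each element $e$ by two consecutive elements. Give the lower one the coordinate $-L(t+1)$ and the upper one $L(t+1)+\xi(t)(e)$. For large $L$ every coordinate is monotone. With $f=0$ no minimizer splits a pair, so the new curve still crosses $(m+1)^w$ subdifferentials.

## 4. Determination of the Order of the Maximum

We now construct submodular functions on boxes for which many subdifferentials are crossed.

**Lemma 4.1:** The number $N(m_1,\dots,m_w)$ is nondecreasing in each argument, and $N(m_1,m_2,1,\dots,1)=m_1m_2$.

(Proof) Let $f',c'$ be given on a box. For a point $z$ of a larger box let $z'$ be the coordinatewise minimum of $z$ and the top of the smaller one. Put
$$f(z)=f'(z')+|z|-|z'|,\qquad c(z)=c'(z').$$
The map $z\mapsto z'$ preserves the lattice operations, so $f$ is submodular. The function $c$ is separable, and $f-tc$ has the same minimizers as $f'-tc'$.

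On $[m_1]\times[m_2]$ take $c(z)=m_2z_1-z_2$, which is injective, and $f=c^2$. The mixed difference of $f$ is $-2m_2$. Each point $z$ is the unique minimizer of $f-tc$ at $t=2c(z)$. Q.E.D.

The next lemma is in the spirit of Carstensen's recursive doubling [2]. It adds a leading digit to each of two existing chains and therefore needs no further chain.

**Lemma 4.2:** If two arguments of $N$ are multiplied by the same positive integer $s$, then $N$ is multiplied by at least $s$.

(Proof) Let $f',c'$ attain the maximum $N'$ on the box with sizes $m'_1,\dots,m'_w$. After multiplying $c'$ by a positive constant, we may assume that each of the $N'$ crossed points is the unique minimizer of $f'-\tau c'$ for some $|\tau|\le1/4$.

Multiply the sizes in coordinates $i\ne j$ by $s$. A point $z$ of the new box is written uniquely as $(u,v,y)$, where $u,v\in[s]$, $y$ is in the old box, and
$$z_i=m'_iu+y_i,\qquad z_j=m'_j(s-1-v)+y_j,\qquad z_k=y_k\quad(k\ne i,j). \tag{4.1}$$
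With positive constants $K,K',\kappa_1,\kappa_2$ to be chosen, define
$$f(z)=f'(y)+u\,c'(y)-K(u-v)|y|+K'uv+\kappa_1u^2+\kappa_2v^2, \tag{4.2}$$
$$c(z)=c'(y)+2\kappa_1u+2\kappa_2(v-s+1). \tag{4.3}$$
The function $c$ is separable in $z$ and vanishes at the origin.

We first make $f$ submodular. A unit step in a coordinate of $z$ is of one of two kinds. An *inner step* increases one $y_k$ by 1 and leaves $u,v$ unchanged. A *carry* either increases $u$ by 1 and resets $y_i$ to 0, or decreases $v$ by 1 and resets $y_j$ to 0. Every carry increases $u-v$ by 1. The last two terms of (4.2) are separable and do not affect mixed differences. For steps in two distinct coordinates there are three cases.

(i) Both steps are inner. For fixed $u,v$ the function $f$ differs from $f'$ by a separable function of $y$. Hence the mixed difference is nonpositive.

(ii) One step is inner and the other is a carry. The term $-K(u-v)|y|$ contributes $-K$, and $K'uv$ contributes zero. Fix $K$ so large that it exceeds every mixed difference of the sum of the first two terms of (4.2).

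(iii) Both steps are carries. The term $K'uv$ contributes $-K'$. Fix $K'$ so large that it exceeds every mixed difference of the sum of the first three terms.

With these choices $f$ is submodular for all $\kappa_1,\kappa_2$.

Up to a term depending only on $t$, the function $f-tc$ equals
$$\bigl[f'(y)-(t-u)c'(y)-K(u-v)|y|+K'uv\bigr]+\kappa_1(u-t)^2+\kappa_2(v-t)^2. \tag{4.4}$$
Let $t=d+\tau$ with $d\in[s]$ and $|\tau|\le1/4$. The bracket is bounded independently of $\kappa_1,\kappa_2$. For every integer $u\ne d$ we have $(u-t)^2\ge(d-t)^2+1/2$, and the same holds for $v$. Hence, whenever $\kappa_1$ and $\kappa_2$ are both sufficiently large, every minimizer has $u=v=d$.

On these points (4.4) is $f'(y)-\tau c'(y)$ plus a constant. Therefore $(d,d,y)$ is crossed for every $d\in[s]$ and every one of the $N'$ points $y$. Q.E.D.

**Theorem 4.3:** For all positive integers $m_1\ge\dots\ge m_w$, with $\Phi$ as in (2.2),
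$$2^{-w}\,\Phi\le N(m_1,\dots,m_w)\le w\,\Phi. \tag{4.5}$$

(Proof) The upper bound is (3.5), the one-point box being trivial. If $w\le3$, then $\Phi=m_1m_2$ and Lemma 4.1 gives the lower bound.

Let $w\ge4$. Put $l_k=\log m_k$ for $k\ge4$, and
$$l_3=\min\{\log m_3,\ l_4+\dots+l_w\},\qquad h=(l_3+\dots+l_w)/2.$$
Then $h\ge l_3\ge\dots\ge l_w$ and $\Phi=m_1m_2e^h$. Divide $[0,2h)$ into consecutive half-open intervals $L_3,\dots,L_w$ of lengths $l_3,\dots,l_w$. Their endpoints, taken modulo $h$, cut $[0,h)$ into at most $w-2$ pieces. (If $h=0$ there are no pieces.)

Each piece $Q$ lies in some $L_i$, and $Q+h$ lies in some $L_j$. Here $i\ne j$, because no interval is longer than $h$. Starting from the sizes $(m_1,m_2,1,\dots,1)$, apply Lemma 4.2 for each $Q$ to these coordinates $i,j$, with
$$s_Q=\lfloor e^{|Q|}\rfloor\ge e^{|Q|}/2,$$
where $|Q|$ is the length of $Q$. The final size in a coordinate $k\ge3$ is at most $e^{l_k}\le m_k$. By Lemma 4.1,
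$$N(m_1,\dots,m_w)\ge m_1m_2\prod_Qs_Q\ge2^{-(w-2)}\Phi.$$
Q.E.D.

For many short chains the following bounds are closer.

**Corollary 4.4:** If $\mathcal P$ is a nonempty disjoint union of chains, then
$$\sqrt{|\mathcal D|}\le N(\mathcal P)\le(n+1)\sqrt{|\mathcal D|}. \tag{4.6}$$
If in addition $w$ is even and all $m_k$ equal $m$, then
$$m^{w/2+1}\le N(\mathcal P)\le\sqrt{\pi w}\;m^{w/2+1}. \tag{4.7}$$
If $\mathcal D=2^E$ with $n\ge1$, then
$$2^{\lfloor n/2\rfloor+1}\le N(\mathcal P)\le(1+\sqrt{\pi n})\,2^{n/2}. \tag{4.8}$$

(Proof) The upper bounds follow from (3.4). For the lower bounds start from $(m_1,m_2,1,\dots,1)$ and apply Lemma 4.2 to the pairs $(3,4),(5,6),\dots$ with $s=m_4,m_6,\dots$. Together with Lemma 4.1 this gives
$$N(\mathcal P)\ge m_1m_2m_4m_6\cdots.$$
The square of this product is at least $V$, since $m_{2j}^2\ge m_{2j}m_{2j+1}$. In the two special cases the product has the stated values. Q.E.D.

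We can now prove the result announced in the Introduction.

**Theorem 4.5:** Put $\gamma(1)=1$, $\gamma(3)=2$, and $\gamma(w)=w/2+1$ for every other positive integer $w$. For $n\ge1$, the maximum $M(n,w)$ of $N(\mathcal P)$ over the $n$-element posets of width at most $w$ satisfies
$$2^{-w}(n/w)^{\gamma(w)}\le M(n,w)\le w\,(n+1)^{\gamma(w)}. \tag{4.9}$$

(Proof) We have $\Phi=V$ for $w\le2$, and $\gamma(w)=\min\{w/2+1,\ w-1\}$ for $w\ge3$. Thus, if $m_1,\dots,m_w$ lie between positive numbers $m$ and $m'$, then $m^{\gamma(w)}\le\Phi\le(m')^{\gamma(w)}$.

For the upper bound apply (3.5) to a partition into $w$ chains, for which $m_k\le n+1$. For the lower bound apply Theorem 4.3 to $w$ disjoint chains whose sizes differ by at most one, for which $m_k\ge n/w$. Q.E.D.

**Remark 4.1:** The half-integer exponents come from a triangle. Three chains with $m_k=s^2$ can receive one factor $s$ for each of their three pairs, which multiplies the count by $s^3$. The same arrangement of digits gives sequences of $m^{3/2}$ triples in Loh's problem on 2-increasing sequences (see [9]).

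## 5. Superincreasing Directions on Distributive Lattices

For a general poset, $|\mathcal D|$ may be much smaller than $V$. We now replace $V$ by $|\mathcal D|$ for one class of lines. Call $c$ *superincreasing* if $E$ can be numbered $e_1,\dots,e_n$, without regard to $\preceq$, so that
$$|c(e_i)|>\sum_{j>i}|c(e_j)|\qquad(i=1,\dots,n). \tag{5.1}$$
For nonempty $S\subseteq E$, the sign of $c(S)$ is then the sign of $c$ at the first element of $S$.

We use Daykin's inequality [4]: any two subfamilies $\mathcal X,\mathcal Y$ of $\mathcal D$ satisfy
$$|\mathcal X|\,|\mathcal Y|\le|\mathcal X\vee\mathcal Y|\,|\mathcal X\wedge\mathcal Y|, \tag{5.2}$$
where $\mathcal X\vee\mathcal Y$ and $\mathcal X\wedge\mathcal Y$ consist of the unions and the intersections, respectively, of a member of $\mathcal X$ and a member of $\mathcal Y$.

**Theorem 5.1:** Let $\mathcal P$ be any poset, $f$ submodular on $\mathcal D$, and $c$ superincreasing. Every family $\mathcal A$ of pairwise incomparable crossed sets satisfies
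$$|\mathcal A|\le\sqrt{|\mathcal D|}. \tag{5.3}$$
Consequently $|\mathcal F|\le(n+1)\sqrt{|\mathcal D|}$.

(Proof) Put $E_i=\{e_1,\dots,e_{i-1}\}$. For a trace $Y=X\cap E_i$ of an ideal $X$, let $\mathcal D_i^1(Y)$ and $\mathcal D_i^0(Y)$ consist of the ideals with trace $Y$ that contain and omit $e_i$, respectively. Let $p_i(Y)$ be the proportion of the ideals with trace $Y$ that contain $e_i$.

For two traces $Y\subseteq Y'$, inequality (5.2) gives
$$|\mathcal D_i^1(Y)|\,|\mathcal D_i^0(Y')|\le|\mathcal D_i^1(Y')|\,|\mathcal D_i^0(Y)|.$$
Hence $p_i(Y)\le p_i(Y')$.

We generate a uniform random ideal by the usual sequential rule (cf. [14]). Given $\theta\in[0,1)^n$, examine $e_1,\dots,e_n$ in turn, and include $e_i$ exactly when $\theta_i<p_i(Y)$, where $Y$ is the set chosen so far. The vectors $\theta$ producing a given $X\in\mathcal D$ form a product of intervals of volume $1/|\mathcal D|$. Write it as $T^+(X)\times T^-(X)$, grouping the coordinates by the sign of $c(e_i)$.

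Suppose that $T^-(A)$ and $T^-(B)$ intersect for distinct $A,B\in\mathcal A$. Then $A$ and $B$ are produced by vectors $\theta$ and $\theta'$ that agree wherever $c(e_i)<0$. Let $e_i$ be the first element of $A-B$. Since $A\cap E_i\subseteq B\cap E_i$,
$$\theta_i<p_i(A\cap E_i)\le p_i(B\cap E_i)\le\theta'_i.$$
Thus $c(e_i)>0$, and $c(A-B)>0$ by (5.1). By symmetry $c(B-A)>0$, contrary to Lemma 2.1.

So the sets $T^-(A)$, $A\in\mathcal A$, are disjoint. The same argument with the signs reversed shows that the sets $T^+(A)$ are disjoint. By the Cauchy–Schwarz inequality,
$$|\mathcal A|/\sqrt{|\mathcal D|}=\sum_{A\in\mathcal A}\sqrt{\operatorname{vol}T^+(A)\,\operatorname{vol}T^-(A)}\le1.$$
The last assertion follows by grouping the crossed sets by cardinality. Q.E.D.

**Remark 5.1:** Equality in (5.3) is attained on the disjoint union of any poset $\mathcal P$ with its dual, taken on a copy $E^*$ of $E$. Starting from the one-point box, apply the construction of Lemma 4.2 with $s=2$ once for each pair $(e,e^*)$. At each step choose $\kappa_2$ large and then $\kappa_1$ larger, so that $c$ stays superincreasing. All the sets $S\cup(E-S)^*$ with $S\subseteq E$ are then crossed.

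Now restrict the function to the $|\mathcal D|^2$ ideals of the disjoint union. The $|\mathcal D|$ sets with $S\in\mathcal D$ are among these ideals, remain crossed, and have equal cardinality.

**Remark 5.2:** We have not decided whether Theorem 5.1 holds for every poset without condition (5.1). By Theorem 3.2 it does for disjoint unions of chains. The factor of order $\sqrt n$ between the bounds in (4.8) also remains open.
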